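\documentclass{elsarticle}

\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{Boundary observability of the sine-Gordon model: strong nonlinearity doubles the observation time for generic
inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The recovery of the state of the sine-Gordon model $z_{tt} - k z_{xx} + \beta \sin z = 0$ on the unit interval is
studied. One end is fixed, while at the other end a Neumann input is applied and only the velocity is measured. It is
proved that if the observation time exceeds $4/\sqrt{k}$, which is twice the observability time of the linear wave
equation, then a generic smooth input distinguishes all finite energy initial states for all $\beta > 0$. The recovery is
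Lipschitz stable at bounded energies. For $\beta \ge \pi^2 k$ this time is sharp: on any shorter interval there is a
nonempty open set of inputs, each of which produces the same output from two states of different energies. In contrast,
for all $\beta > 0$ an explicit output feedback allows one to determine the state in any time greater than $2/\sqrt{k}$.
\end{abstract}

\begin{keyword}
boundary observability \sep universal input \sep observation time \sep sine-Gordon equation
\MSC[2020] 93B07 \sep 93C20 \sep 35L71
\end{keyword}

\end{frontmatter}

\section{Introduction}

The subject of this paper is the information about a nonlinear wave that can be collected at a single actuated end. We
consider the sine-Gordon equation $z_{tt} - k z_{xx} + \beta \sin z = 0$ on the unit interval, a standard model of
pendulum chains and long Josephson junctions \cite{Cuevas14}. The end $x = 0$ is fixed, the input is $u = z_x(t, 1)$, and
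the output is $y = z_t(t, 1)$. Since the supplied power equals $k u y$, these signals give the increments of the energy,
but they do not directly give its value.

Dolgopolik, Fradkov and Andrievsky \cite{DFA18} studied the regulation of this energy by output feedback. They estimated
the state by a Luenberger-type observer, whose convergence was proved under conditions that imply $\beta < k$. Earlier,
Fridman \cite{Fridman13} and Fridman and Terushkin \cite{FT16} recovered the initial state of semilinear wave equations
from the boundary velocity on a finite time interval. Their conditions are linear matrix inequalities, which require the
Lipschitz constant of the nonlinearity to be small.

Another approach consists in solving the equation in the direction of the space variable. It was used for control by
Zuazua \cite{Zuazua93}, and for observation by Li \cite{Li06} and by Guo and Wang \cite{GuoWang}. It yields observability
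in the time $2/\sqrt{k}$ of one round trip of a wave, but it needs the position $z(t, 1)$, which the velocity determines
only up to a constant. For large solutions, Laurent and Loyola \cite{LL26} proved unique continuation and observability
inequalities in the geometric control time from interior velocity measurements. These results compare a solution with an
equilibrium, while state estimation requires comparing two arbitrary solutions.

Thus it is natural to ask whether the record $(u, y)$ determines the state when the nonlinearity is not small, and how
long the record must be. To the best of our knowledge, this question has not been considered. As only one constant is
missing, one could expect any time greater than $2/\sqrt{k}$ to suffice for a typical input. It turns out that this
constant can cost a whole additional round trip. The following results are obtained for the observation interval $[0, T]$.
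\begin{enumerate}
\item If $T > 4/\sqrt{k}$, then a generic input in $L_2$, $C^r$ or $C^\infty$ distinguishes all finite energy states, for
all $\beta > 0$ at once. For each $\beta$ the recovery is Lipschitz stable at bounded energies
(Theorem~\ref{Th_Generic} and Corollary~\ref{Cor_Stability}).

\item If $T < 4/\sqrt{k}$ and $\beta \ge \pi^2 k$, then every input in an $L_2$-neighbourhood of a certain constant
produces the same output from two states of different energies (Theorem~\ref{Th_Sharp}).

\item For all $\beta > 0$, an explicit output feedback determines the state in any time $T > 2/\sqrt{k}$, and no
experiment does so for $T < 2/\sqrt{k}$ (Theorem~\ref{Th_Feedback}).
\end{enumerate}

The first statement is a counterpart of Sussmann's theorem on universal inputs of finite-dimensional analytic systems
\cite{Sussmann79}, in which no time threshold arises. The doubling resembles the $2n + 1$ measurements in the theorems of
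Aeyels \cite{Aeyels81} and Takens \cite{Takens81}, with the length of a time interval in place of the dimension. Several
ideas of the proofs are known from other settings. A weak coupling of two waves acts on singularities through its integral
along rays, as in \cite{DLL14}. An irregular signal forces the coefficient in front of it to vanish, as in Norris-type
lemmas \cite{HP13}. The linear part of Theorem~\ref{Th_Sharp} is close to the simultaneous control of two strings, for
which the control times add up \cite{AT01}. The new ingredient is a regularity alternative for indistinguishable solutions
(Lemma~\ref{Lm_Alternative}), which follows from three exact identities for the sine-Gordon equation.

The problem is stated in Section~\ref{Sec_Problem}. In Section~\ref{Sec_Tools} it is rewritten in terms of boundary data,
and the identities are derived. The main results are proved in Section~\ref{Sec_Main}, and Section~\ref{Sec_Examples}
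contains examples of inputs.

\section{Problem Formulation}
\label{Sec_Problem}

The change of time $t \mapsto \sqrt{k}\, t$ replaces the parameters $(k, \beta)$ by $(1, \beta / k)$. Therefore from now
on $k = 1$, and the system has the form
\begin{gather}
  z_{tt} - z_{xx} + \beta \sin z = 0, \quad t \in (0, T), \quad x \in (0, 1), \label{SG} \\
  z(0, x) = z^0(x), \quad z_t(0, x) = z^1(x), \\
  z(t, 0) = 0, \quad z_x(t, 1) = u(t), \quad y(t) = z_t(t, 1), \label{SG_BC}
\end{gather}
where $\beta > 0$. Its energy is
$$
  H(z) = \int_0^1 \Big( \frac{z_t^2 + z_x^2}{2} + V(z) \Big) dx, \quad V(z) = \beta (1 - \cos z).
$$
We write $W^j$ for the Sobolev space $W^j_2$, so that $W^0 = L_2$, and $\| \cdot \|$ for the norm of $L_2(0, T)$. The
state space is
$$
  X = \big\{ (z^0, z^1) \in W^1(0, 1) \times L_2(0, 1) \bigm| z^0(0) = 0 \big\}.
$$
Since the nonlinearity is globally Lipschitz, d'Alembert's formula and successive approximations give the following
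standard facts. For any $u \in L_2(0, T)$ and any state in $X$, prescribed at any moment of $[0, T]$, there is a unique
solution with $(z, z_t) \in C([0, T]; X)$. Its \emph{trace} $g = z(\cdot, 1)$ belongs to $W^1(0, T)$, and $y = g'$. The
solution and its trace are Lipschitz functions of the prescribed state and of $u$. Below, all solutions are of this class.

\begin{definition}
An input $u \in L_2(0, T)$ is \emph{universal} if, under this input, different initial states from $X$ produce different
outputs on $[0, T]$.
\end{definition}

A property is said to hold for \emph{generic} inputs from a given space if it holds on a countable intersection of open
dense subsets of this space. The problem is to find the values of $T$ for which a generic input is universal.

\section{Sidewise Reconstruction and Integrals Along Rays}
\label{Sec_Tools}

Let $T \ge 2$, and introduce the trapezoid
$$
  D = \{ (t, x) \mid 0 \le x \le 1, \ 1 - x \le t \le T - 1 + x \}.
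$$
For $g \in C[0, T]$ and $u \in L_2(0, T)$ consider in $D$ the equation
\begin{equation} \label{Volterra}
  Z(t, x) = \frac{g(t + 1 - x) + g(t - 1 + x)}{2} - \frac12 \int_{t - 1 + x}^{t + 1 - x} u \, d\tau
  + \beta (\mathcal{V} \sin Z)(t, x),
\end{equation}
where
$$
  (\mathcal{V} f)(t, x) = \frac12 \int_x^1 \int_{t - \xi + x}^{t + \xi - x} f(\tau, \xi) \, d\tau \, d\xi.
$$
This is d'Alembert's formula for \eqref{SG} with the Cauchy data $(g, u)$ on the line $x = 1$. The operator $\mathcal{V}$
preserves positivity, maps $C(D)$ boundedly into $C^1(D)$, and satisfies $\mathcal{V}^n 1 = (1 - x)^{2n} / (2n)!$. Hence
\eqref{Volterra} has a unique solution $Z = Z[g, u] \in C(D)$, which is a Lipschitz function of $(g, u)$. By the implicit
function theorem it is a smooth function of $(g, u, \beta)$. Define
$$
  F(g, u) = Z[g, u](\cdot, 0) \in C[1, T - 1].
$$
The next lemma is the usual sidewise argument (cf.~\cite{Zuazua93,Li06}).

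\begin{lemma} \label{Lm_Sidewise}
Let $T \ge 2$. A function $g \in W^1(0, T)$ is the trace of a solution with input $u$ if and only if $F(g, u) = 0$. This
solution is unique, it equals $Z[g, u]$ on $D$, and its initial state is a Lipschitz function of
$(g, u) \in W^1(0, T) \times L_2(0, T)$.
\end{lemma}

\begin{proof}
A solution with trace $g$ satisfies \eqref{Volterra}. Therefore it equals $Z$ on $D$, and $F(g, u) = 0$. It is unique
because $D$ contains the segment $\{ 1 \} \times [0, 1]$.

Conversely, let $F(g, u) = 0$. The function $Z$ is a sum of $W^1$ functions of $t \pm x$ and a $C^1$ function. Thus it is
a finite energy solution in $D$ satisfying both boundary conditions, and $(Z, Z_t)|_{t = 1} \in X$. Solve the system
forward and backward from this state with the input $u$. Since the slanted sides of $D$ are characteristics, the local
energy inequality shows that the resulting solution equals $Z$ on $D$. In particular, its trace is $g$. Finally, by
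\eqref{Volterra} the state at $t = 1$ is a Lipschitz function of $(g, u)$, and hence so is the initial state.
\end{proof}

The traces of two solutions with the same output differ by a constant $c$. Accordingly, put
$$
  G(g, u, c) = \frac{F(g + c, u) - F(g, u)}{c},
$$
and extend $G$ to $c = 0$ by continuity. The map $G$ is jointly continuous in $(g, u, c, \beta)$, with $g \in C[0, T]$.
From \eqref{Volterra} one gets
\begin{equation} \label{GProperties}
  | G - 1 | \le \beta / |c| \quad \text{for } c \ne 0, \qquad
  G \equiv 1 \quad \text{for } c \in 2 \pi \mathbb{Z} \setminus \{ 0 \}.
\end{equation}

\begin{definition}
A pair $(g, c) \in W^1(0, T) \times \mathbb{R}$ is an \emph{ambiguity} of the input $u$ if $F(g, u) = 0$ and
$G(g, u, c) = 0$. An input without ambiguities is \emph{strictly universal}.
\end{definition}

By Lemma~\ref{Lm_Sidewise}, an input is universal if and only if it has no ambiguity with $c \ne 0$. The value $c = 0$
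corresponds to an unobservable solution of the linearized system. It is included so that limits of ambiguities are again
ambiguities.

\begin{remark} \label{Rm_SmallBeta}
Iterating \eqref{Volterra} one finds that $|G - 1| \le \cosh \sqrt{\beta} - 1$. Hence for $\cosh \sqrt{\beta} < 2$, in
particular for $\beta \le 1.73$, every input is strictly universal whenever $T \ge 2$. This covers the parameters admitted
in \cite{DFA18}. In general, an ambiguity is a function on an interval of length $T$ subject to two equations on an
interval of length $T - 2$. The inequality $2 (T - 2) > T$ suggests the threshold $T = 4$.
\end{remark}

Now let $T > 2$, and let $z$ be a solution with trace $g$. For a function of time denote $f_+(t) = f(t + 2)$. The odd
extension of $z$ in $x$ solves \eqref{SG} for $|x| < 1$. Define
$$
  w(t, s) = z(t + s, 1 - s), \quad 0 \le t \le T - 2, \quad 0 \le s \le 2.
$$
Thus $w(t, \cdot)$ follows the ray that leaves the actuated end at time $t$ and returns at time $t + 2$. One has
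$w(t, 0) = g$ and $w(t, 2) = - g_+$. Introduce the integrals in the second variable
$$
  \sigma = \int_0^s \sin w, \quad \kappa = \int_0^s \cos w, \quad
  a = \int_0^s \sigma \cos w, \quad b = \int_0^s a \cos w,
$$
and denote their values at $s = 2$ by $S(t)$, $K(t)$, $A(t)$ and $B(t)$, respectively.

Let $L = 2 \partial_t - \partial_s$ and $P = y + u$. The function $L w$ equals $z_t + z_x$ on the ray, so its derivative
in $s$ is $- \beta \sin w$. Its values at $s = 0$ and $s = 2$ are $P$ and $u_+ - y_+$. Consequently,
\begin{equation} \label{Ray}
  L w = P - \beta \sigma, \qquad \beta S = y + u + y_+ - u_+.
\end{equation}

Let $\mathcal{A}$ be the smallest algebra of expressions in $w$ that contains the constants and, together with any $f$,
contains $\int_0^s f \sin w$ and $\int_0^s f \cos w$. The value of an element of $\mathcal{A}$ at $s = 2$ will be called a
\emph{ray integral}.

\begin{lemma} \label{Lm_Identities}
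For every ray integral $\Phi$ there are ray integrals $\Phi_0, \dots, \Phi_5$ such that for any solution
\begin{equation} \label{Closure}
  2 \Phi' = \Phi_0 + P \Phi_1 + \Phi_2 \sin g + \Phi_3 \cos g + \Phi_4 \sin g_+ + \Phi_5 \cos g_+
\end{equation}
in the sense of distributions on $(0, T - 2)$. In particular,
\begin{align}
  2 S' &= P K - \sin g - \sin g_+ - \beta A, \label{IdS} \\
  2 K' &= - P S - \cos g + \cos g_+ + \frac{\beta}{2} S^2, \label{IdK} \\
  2 A' &= \frac{P}{2} (K^2 - S^2) - K \sin g + S \cos g_+ + \frac{\beta}{3} S^3 - \beta B. \label{IdA}
\end{align}
\end{lemma}

\begin{proof}
The function $w$ and all elements of $\mathcal{A}$ are continuous and belong to $W^1$ on the rectangle. Hence the product
and chain rules apply to them, and so does the formula
$$
  L \int_0^s f = \int_0^s L f - f(t, 0).
$$
Every element of $\mathcal{A}$ is constant on the line $s = 0$. Using \eqref{Ray} and induction on the construction of
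$f \in \mathcal{A}$ one obtains
$$
  L f \in \mathcal{A} + P \mathcal{A} + \mathcal{A} \sin g + \mathcal{A} \cos g, \qquad
  f_s \in \mathcal{A} \sin w + \mathcal{A} \cos w.
$$
Thus $2 f_t = L f + f_s$ is continuous in $s$ with values in $L_2(0, T - 2)$. Setting $s = 2$ gives \eqref{Closure}.

The same rules yield
\begin{align*}
  L \sigma &= P \kappa - \beta a - \sin g, \qquad
  L \kappa = - P \sigma + \frac{\beta}{2} \sigma^2 - \cos g, \\
  L a &= \int_0^s \Big( (P \kappa - \beta a - \sin g) \cos w - \sigma (P - \beta \sigma) \sin w \Big) \\
      &= \frac{P}{2} (\kappa^2 - \sigma^2) - \kappa \sin g + \frac{\beta}{3} \sigma^3 - \beta b.
\end{align*}
Adding $\sigma_s = \sin w$, $\kappa_s = \cos w$ and $a_s = \sigma \cos w$, respectively, and setting $s = 2$ one arrives
at \eqref{IdS}--\eqref{IdA}.
\end{proof}

\section{Observability Properties of the System}
\label{Sec_Main}

Throughout this section, intervals and subintervals are nonempty and open. We say that a function is \emph{nowhere $W^j$}
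on an interval if it belongs to $W^j$ on none of its subintervals. For instance, a continuous nowhere differentiable
function is nowhere $W^1$.

\subsection{Regularity Forced by an Ambiguity}

The first step is to show that an ambiguity makes some combination of the boundary signals smoother by one derivative.

\begin{lemma} \label{Lm_Alternative}
Let $T > 2$, let $(g, c)$ be an ambiguity of $u$, and let $y = g'$. Suppose that $y, y_+, u \in W^j(J)$ for an interval
$J \subseteq (0, T - 2)$ and an integer $j \ge 0$. Then
\begin{equation} \label{Link}
  y + u + y_+ - u_+ \in W^{j + 1}(J),
\end{equation}
and on some subinterval of $J$ one of the following statements holds:
\begin{enumerate}
\item[(i)] $y + u \in W^{j + 1}$ and $y_+ - u_+ \in W^{j + 1}$;
\item[(ii)] $y_+ = y \in W^{j + 1}$;
\item[(iii)] $y_+ = - y$.
\end{enumerate}
In cases (ii) and (iii) one has $u_+ - u \in W^{j + 1}$ on this subinterval. If $u_+ - u$ is infinitely differentiable and
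has no zeros on $J$, then the subinterval can be chosen so that (i) or (ii) holds.
\end{lemma}

\begin{proof}
Let $z$ be the solution with trace $g$. We define a difference $\delta Y$ for every quantity $Y$ built from $z$. If
$c \ne 0$, let $\widehat{Y}$ be the same quantity for the solution with trace $g + c$, and put
$\delta Y = (\widehat{Y} - Y) / c$.

If $c = 0$, let $e = \partial_\theta Z[g + \theta, u] |_{\theta = 0} \in C^1(D)$. This function solves the linearized
equation, with $e = 1$ and $e_x = 0$ at $x = 1$, and with $e = G(g, u, 0) = 0$ at $x = 0$. Put
$\delta Y = \partial_\theta Y(z + \theta e) |_{\theta = 0}$ and $\widehat{Y} = Y$. All the rays lie in the union of $D$
and its mirror image. The odd extension of $z + \theta e$ has the same $u$ and $y$ as $z$, and it satisfies \eqref{Ray} up
to errors that are uniformly $O(\theta^2)$. Hence it satisfies \eqref{Closure}--\eqref{IdA} up to such errors, and these
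identities, integrated in $t$, can be differentiated at $\theta = 0$.

Thus in both cases $\delta$ can be applied to \eqref{Closure}--\eqref{IdA}, with the rule
$\delta(Y_1 Y_2) = \widehat{Y}_1 \, \delta Y_2 + Y_2 \, \delta Y_1$. Moreover, $\delta P = 0$, and $\delta S = 0$ by
\eqref{Ray}.

For every ray integral $\Phi$ the functions $\Phi$, $\widehat{\Phi}$ and $\delta \Phi$ are continuous on $[0, T - 2]$.
Suppose that all of them belong to $W^i(J)$ for some $i \le j$. Since $P \in W^j(J)$ and $g, g_+ \in W^{j + 1}(J)$,
formula \eqref{Closure} shows that all of them belong to $W^{i + 1}(J)$. By induction,
\begin{equation} \label{RayRegularity}
  \Phi, \ \delta \Phi \in W^{j + 1}(J) \quad \text{for every ray integral } \Phi.
\end{equation}
For $\Phi = S$ this is \eqref{Link}. In turn, \eqref{Link} implies the assertion on $u_+ - u$ in cases (ii) and (iii), and
it shows that (i) is equivalent to $P \in W^{j + 1}$.

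Denote $m = g + c / 2$ and $\nu = (2 / c) \sin(c / 2)$, with $\nu = 1$ for $c = 0$. Note that $\nu \ne 0$ by
\eqref{GProperties}. One has $\delta \sin g = \nu \cos m$ and $\delta \cos g = - \nu \sin m$, and similarly for $g_+$.
Applying $\delta$ to \eqref{IdS} and \eqref{IdK} one gets
\begin{align}
  P \, \delta K &= \beta \, \delta A + \nu (\cos m + \cos m_+), \label{DiffS} \\
  2 (\delta K)' &= \nu (\sin m - \sin m_+). \label{DiffK}
\end{align}
If $\delta K \not\equiv 0$ on $J$, then $\delta K$ is bounded away from zero on a subinterval. There $P \in W^{j + 1}$ by
\eqref{RayRegularity} and \eqref{DiffS}, so (i) holds.

Suppose now that $\delta K \equiv 0$ on $J$. Then $\sin m_+ = \sin m$ by \eqref{DiffK}. Furthermore, $\delta$ annihilates
the term of \eqref{IdA} that contains $P$, so that
$$
  2 (\delta A)' = - \nu K \cos m - \nu S \sin m_+ - \beta \, \delta B \in W^{j + 1}(J).
$$
Hence $\delta A \in W^{j + 2}(J)$, and \eqref{DiffS} gives
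\begin{equation} \label{ExtraDerivative}
  \cos m + \cos m_+ \in W^{j + 2}(J).
\end{equation}
If $\cos m + \cos m_+ \equiv 0$, then $m_+ = \pi - m$ modulo $2 \pi$, which implies (iii). Otherwise pass to a
subinterval on which this sum has no zeros. Since the sines are equal, one has $\cos m_+ = \cos m$ there. Thus $m_+ - m$
is constant, $y_+ = y$, and $\cos m \in W^{j + 2}$ by \eqref{ExtraDerivative}. If $\sin m$ vanishes on the whole
subinterval, then $y = 0$. If it does not, then $y = - (\cos m)' / \sin m \in W^{j + 1}$ on a smaller subinterval. In both
cases (ii) holds.

It remains to prove the last assertion. Let (iii) hold on a subinterval, and let $u_+ - u$ be smooth and have no zeros. By
\eqref{Ray} the function $S = (u - u_+) / \beta$ has the same two properties there. After shrinking the subinterval,
\eqref{IdS} gives $P K \in W^{j + 1}$. If $K \not\equiv 0$, then (i) holds on a smaller subinterval. If $K \equiv 0$, then
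$P S \in W^{j + 1}$ by \eqref{IdK}, and (i) holds again.
\end{proof}

\subsection{Universality of Generic Inputs for $T > 4$}

If $T > 4$, then each moment in $(2, T - 2)$ is the end of one fully recorded round trip and the start of another.
Applying Lemma~\ref{Lm_Alternative} to both of them allows one to eliminate the output.

\begin{theorem} \label{Th_Criteria}
Let $T > 4$ and $u \in L_2(0, T)$. Let $J \subseteq (0, T - 4)$ be an interval, and denote $u_i(t) = u(t + 2 i)$ for
$t \in J$ and $i = 0, 1, 2$. The input $u$ is strictly universal for every $\beta > 0$ under either of the following
conditions.
\begin{enumerate}
\item[(A)] The functions $u_1$, $u_1 - u_0$ and $u_2 - u_1$ are nowhere $W^1$ on $J$.
\item[(B)] For some integer $r \ge 0$ one has $u_0, u_1, u_2 \in W^r(J)$, and $u_1$ is nowhere $W^{r + 1}$ on $J$. The
functions $u_2$ and $u_1 - u_0$ are infinitely differentiable on $J$, and $u_1 - u_0$ has no zeros.
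\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $(g, c)$ is an ambiguity, and denote $y_i(t) = g'(t + 2 i)$.

Let (A) hold. Apply Lemma~\ref{Lm_Alternative} on $J$ with $j = 0$. Cases (ii) and (iii) are excluded, so
$y_1 - u_1 \in W^1(J')$ on a subinterval $J'$. Next apply the lemma on $J' + 2$. Again only case (i) is possible, so
$y_1 + u_1 \in W^1(J'')$ on a subinterval $J''$ of $J'$. Hence $u_1 \in W^1(J'')$, which contradicts (A).

Let (B) hold. Suppose that $y_0, y_1, y_2 \in W^j$ on a subinterval of $J$ for some $j \le r$. This is true for $j = 0$.
By the last assertion of Lemma~\ref{Lm_Alternative}, on a smaller interval $J'$ one has
\begin{equation} \label{FirstTrip}
  y_1 - u_1 \in W^{j + 1}(J') \quad \text{or} \quad y_1 \in W^{j + 1}(J').
\end{equation}
If $j < r$, then all $u_i$ belong to $W^{j + 1}(J')$, and therefore so does $y_1$. Relation \eqref{Link} on $J'$ and on
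$J' + 2$ then gives $y_0, y_2 \in W^{j + 1}(J')$. Repeating this step, one finds an interval $J'$ such that
$y_0, y_1, y_2 \in W^r(J')$ and \eqref{FirstTrip} holds with $j = r$.

Now apply the lemma on $J' + 2$ with $j = r$. Since $u_2 - u_1$ is nowhere $W^{r + 1}$, case (i) holds, that is,
$y_1 + u_1 \in W^{r + 1}$ on a subinterval of $J'$. Together with either option in \eqref{FirstTrip} this gives
$u_1 \in W^{r + 1}$ there, which contradicts (B).
\end{proof}

Both conditions require the input to be nonsmooth. However, the order $r$ in (B) is arbitrary, and this is enough to treat
infinitely differentiable inputs as well.

\begin{theorem} \label{Th_Generic}
Let $T > 4$, and let $\mathcal{U}$ be one of the spaces $L_2(0, T)$, $C^r[0, T]$ with $r = 0, 1, 2, \dots$, or
$C^\infty[0, T]$. Then a generic input $u \in \mathcal{U}$ is strictly universal for all $\beta > 0$ simultaneously.
\end{theorem}

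\begin{proof}
Denote by $\mathcal{B}_n$ the set of all $u \in L_2(0, T)$ that have an ambiguity $(g, c)$ with $\| g \|_{W^1} \le n$ for
some $\beta \in [1 / n, n]$. It is sufficient to show that $\mathcal{B}_n \cap \mathcal{U}$ is closed and has empty
interior in $\mathcal{U}$.

By \eqref{GProperties} every ambiguity satisfies $|c| \le \beta$. A closed ball of $W^1(0, T)$ is compact in $C[0, T]$,
and the maps $F$ and $G$ are continuous. Hence $\mathcal{B}_n$ is closed in $L_2(0, T)$, and
$\mathcal{B}_n \cap \mathcal{U}$ is closed in $\mathcal{U}$.

Let us check that the inputs satisfying (B) are dense in $C^r[0, T]$. Take any $u^* \in C^\infty[0, T]$. Adding a small
multiple of $t$ if necessary, one can assume that $u^*_+ - u^*$ has no zeros on an interval
$J \subset (0, \min\{ 2, T - 4 \})$. Let $v \in C^r(\mathbb{R})$ vanish outside $J$ and be nowhere $W^{r + 1}$ on $J$. One
can take the $r$-fold primitive of a Weierstrass function multiplied by a smooth function that is positive on $J$ and zero
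elsewhere. For every $\varepsilon \ne 0$ the input
$$
  u(t) = u^*(t) + \varepsilon v(t) + \varepsilon v(t - 2)
$$
satisfies (B), and it tends to $u^*$ in $C^r[0, T]$ as $\varepsilon \to 0$. By Theorem~\ref{Th_Criteria}, the set
$\mathcal{B}_n$ therefore contains no ball of $C^r[0, T]$, and no ball of $L_2(0, T)$.

Finally, suppose that $\mathcal{B}_n$ contains a nonempty open subset of $C^\infty[0, T]$. Then it contains all smooth
functions from an open ball of $C^r[0, T]$ for some $r$. Being closed, it contains the whole ball, which is impossible.
\end{proof}

Under a universal input, $z(0, 1)$ is the only number $\theta$ for which the function $g(t) = \theta + \int_0^t y \, d\tau$
satisfies $F(g, u) = 0$. The state is then given by Lemma~\ref{Lm_Sidewise}. For strictly universal inputs the state
depends on the record in a stable way.

\begin{corollary} \label{Cor_Stability}
Let $T \ge 2$, let $u^*$ be strictly universal for a given $\beta > 0$, and let $H_{\max} > 0$. Then there exist
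$\rho, M > 0$ with the following property. For any solution $z$ with $H(z(0)) \le H_{\max}$ and $\| u - u^* \| < \rho$,
and for any other solution $\widehat{z}$ with input $\widehat{u}$ and output $\widehat{y}$, one has
$$
  \big\| (z^0, z^1) - (\widehat{z}^0, \widehat{z}^1) \big\|_X \le
  M \big( \| y - \widehat{y} \| + \| u - \widehat{u} \| \big).
$$
\end{corollary}

\begin{proof}
For $\rho \le 1$ the traces $g$ of the solutions $z$ under consideration are bounded in $W^1(0, T)$. We claim that for
some $\rho, \mu > 0$ they satisfy $\max |G(g, u, c)| \ge \mu$ for all $c \in \mathbb{R}$. Otherwise there are sequences
with $u_n \to u^*$, $F(g_n, u_n) = 0$ and $G(g_n, u_n, c_n) \to 0$. The numbers $c_n$ are bounded by \eqref{GProperties}.
Hence a subsequence of $(g_n, c_n)$ converges in $C[0, T] \times \mathbb{R}$ to an ambiguity of $u^*$, which is
impossible.

Let $\widehat{g}$ be the trace of $\widehat{z}$, and take $c = \widehat{g}(0) - g(0)$. Then
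$\| g + c - \widehat{g} \|_{W^1} \le C_1 \| y - \widehat{y} \|$. Since $F(g, u) = F(\widehat{g}, \widehat{u}) = 0$ and $F$
is Lipschitz, one has
$$
  \mu |c| \le \max \big| F(g + c, u) - F(\widehat{g}, \widehat{u}) \big| \le
  C_2 \big( \| y - \widehat{y} \| + \| u - \widehat{u} \| \big).
$$
Here $C_1$ and $C_2$ depend only on $T$ and $\beta$. The two inequalities bound $\| g - \widehat{g} \|_{W^1}$, and
Lemma~\ref{Lm_Sidewise} completes the proof.
\end{proof}

\subsection{Persistent Ambiguity for $T < 4$}

Two equilibria that correspond to the same constant input both have zero output. We first construct such a pair, and then
show that for $T < 4$ no small perturbation of the input removes the ambiguity.

\begin{lemma} \label{Lm_Equilibria}
Let $\beta \ge \pi^2$. Then there exist $u_* \in (0, 2 \pi)$ and two solutions $\varphi$, $\widehat{\varphi}$ of the
problem $\varphi'' = \beta \sin \varphi$, $\varphi(0) = 0$, $\varphi'(1) = u_*$ such that
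$$
  \int_0^1 V(\varphi) \, dx > \int_0^1 V(\widehat{\varphi}) \, dx, \qquad
  H(\varphi) - H(\widehat{\varphi}) > 0.4 \sqrt{\beta}.
$$
\end{lemma}

\begin{proof}
For $p \ge 0$ let $\varphi_p$ solve the equation with $\varphi_p(0) = 0$ and $\varphi_p'(0) = p$. Then
$$
  \varphi_p' = \sqrt{p^2 + 2 V(\varphi_p)}, \qquad H(\varphi_p) = \frac{p^2}{2} + 2 \int_0^1 V(\varphi_p) \, dx.
$$
Since $\varphi_0 = 0$, and $\varphi_p(1) > p$ for $p > 0$, there is $u_* \in (0, 2 \pi)$ such that
$\varphi = \varphi_{u_*}$ satisfies $\varphi(1) = 2 \pi$. Then $\varphi'(1) = u_*$.

Let $p_1 \in (0, u_*)$ be the least $p$ with $\varphi_p(1) = \pi$. One has
$\varphi_{p_1}'(1) > 2 \sqrt{\beta} \ge 2 \pi > u_*$. Hence for some $\widehat{p} \in (0, p_1)$ the function
$\widehat{\varphi} = \varphi_{\widehat{p}}$ satisfies $\widehat{\varphi}'(1) = u_*$ and $\widehat{\varphi}(1) < \pi$.
Taking into account that $u_*^2 + 2 V < 8 \beta$ one obtains
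\begin{gather*}
  \int_0^1 V(\varphi) \, dx = \int_0^{2 \pi} \frac{V(\theta) \, d\theta}{\sqrt{u_*^2 + 2 V(\theta)}}
  > \frac{2 \pi \beta}{\sqrt{8 \beta}} = \frac{\pi}{\sqrt{2}} \sqrt{\beta}, \\
  \int_0^1 V(\widehat{\varphi}) \, dx < \int_0^{\pi} \sqrt{V(\theta) / 2} \, d\theta = 2 \sqrt{\beta}.
\end{gather*}
Both assertions follow, since $\widehat{p} < u_*$ and $\pi \sqrt{2} - 4 > 0.4$.
\end{proof}

\begin{theorem} \label{Th_Sharp}
Let $\beta \ge \pi^2$ and $0 < T < 4$, and let $u_*$ be the constant from Lemma~\ref{Lm_Equilibria}. Then there exists
$\rho > 0$ such that every input with $\| u - u_* \| < \rho$ admits two solutions $z$ and $\widehat{z}$ that have the same
output on $[0, T]$ and satisfy $H(z(0)) - H(\widehat{z}(0)) > 0.4 \sqrt{\beta}$. In particular, universal inputs are not
dense in any of the spaces listed in Theorem~\ref{Th_Generic}.
\end{theorem}

\begin{proof}
One can assume that $2 < T < 4$, since an input on a shorter interval can be extended by the value $u_*$. Denote
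$I = (1, T - 1)$, $g_* = \varphi(1)$ and $c = \widehat{\varphi}(1) - \varphi(1)$. The map
$$
  \mathcal{F}(g, u) = \big( F(g, u), \ F(g + c, u) - F(g, u) \big)
$$
vanishes at the pair of constants $(g_*, u_*)$. We shall apply the implicit function theorem to it.

\emph{Step 1: the spaces.} We claim that $\mathcal{F}$ is a smooth map from $W^1(0, T) \times L_2(0, T)$ to
$\mathcal{Y} = W^1(I) \times W^2(I)$. For the first component this follows from \eqref{Volterra}, because $\mathcal{V}$
maps $C(D)$ into $C^1(D)$. For the same reason $Z[g, u]$ is a smooth function of $(g, u)$ with values in the Banach
algebra $C(D) \cap W^1(D)$, and hence so is $\sin Z[g, u]$. The second component equals
$c + \beta (\mathcal{V} f)(\cdot, 0)$ with $f = \sin Z[g + c, u] - \sin Z[g, u]$. The formula
$$
  \frac{d^2}{dt^2} (\mathcal{V} f)(t, 0) = \frac12 \int_0^1 \big( f_t(t + \xi, \xi) - f_t(t - \xi, \xi) \big) d\xi
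$$
shows that $f \mapsto (\mathcal{V} f)(\cdot, 0)$ is bounded from this algebra to $W^2(I)$, which proves the claim.

\emph{Step 2: the linearization.} The derivative of $\mathcal{F}$ in $g$ at $(g_*, u_*)$ is
$$
  \Lambda \gamma = \big( \mathcal{M} \gamma, \ \widehat{\mathcal{M}} \gamma - \mathcal{M} \gamma \big).
$$
Here $\mathcal{M} \gamma = \zeta(\cdot, 1)$, where $\zeta(t, \xi)$, $\xi = 1 - x$, solves
$$
  \zeta_{\xi \xi} - \zeta_{tt} = q(\xi) \zeta, \quad \zeta(t, 0) = \gamma(t), \quad \zeta_\xi(t, 0) = 0, \quad
  q(\xi) = \beta \cos \varphi(1 - \xi).
$$
Objects with a hat are defined in the same way with $\widehat{\varphi}$ in place of $\varphi$. We use the classical
transformation operator \cite{Marchenko}. Let $R(\xi, s)$ be the smooth solution of the Goursat problem
$$
  R_{\xi \xi} - R_{ss} = q(\xi) R \quad (|s| \le \xi \le 1), \qquad R(\xi, \pm \xi) = \frac14 \int_0^\xi q.
$$
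Direct substitution shows that
$$
  \zeta(t, \xi) = \frac{\gamma(t + \xi) + \gamma(t - \xi)}{2} + \int_{-\xi}^{\xi} R(\xi, s) \gamma(t + s) \, ds.
$$
Denote $N(s) = \widehat{R}(1, s) - R(1, s)$. By Lemma~\ref{Lm_Equilibria},
$$
  \eta := N(1) = N(-1) = \frac14 \int_0^1 \big( V(\varphi) - V(\widehat{\varphi}) \big) dx > 0.
$$

\emph{Step 3: the range of $\Lambda$ is closed.} One has
$$
  (\widehat{\mathcal{M}} \gamma - \mathcal{M} \gamma)'(t) = \eta \big( \gamma(t + 1) - \gamma(t - 1) \big)
  - \int_{-1}^1 N'(s) \gamma(t + s) \, ds.
$$
The integral terms in this formula and in $\mathcal{M} \gamma$ are bounded from $W^1(0, T)$ to $W^2(I)$, and hence compact
into $W^1(I)$. Identify $W^2(I)$ with $W^1(I) \times \mathbb{R}$ by means of $f \mapsto (f', f(1))$. Then $\Lambda$ is a
compact perturbation of the operator
$$
  \gamma \mapsto \Big( \frac{\gamma(\cdot + 1) + \gamma(\cdot - 1)}{2}, \
  \eta \big( \gamma(\cdot + 1) - \gamma(\cdot - 1) \big), \ 0 \Big).
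$$
Since $T < 4$, the segments $[0, T - 2]$ and $[2, T]$ are disjoint, so the range of this operator is
$W^1(I) \times W^1(I) \times \{ 0 \}$. The property of having a closed range of finite codimension is preserved by compact
perturbations. Thus the range of $\Lambda$ is closed.

\emph{Step 4: the range of $\Lambda$ is dense.} Let a functional $(\ell_1, \ell_2) \in \mathcal{Y}^*$ vanish on it, and
extend all linear maps to complex-valued functions. For $\omega \in \mathbb{C}$ put
$E_\omega(t) = e^{i \omega (t - T / 2)}$ and $f_j(\omega) = \ell_j(E_\omega)$. The functions $f_1$ and $f_2$ are entire,
and
\begin{equation} \label{Type}
  |f_2(\omega)| \le C (1 + |\omega|)^2 e^{\tau |\operatorname{Im} \omega|}, \quad \tau = T / 2 - 1 < 1.
\end{equation}
Taking $\gamma = E_\omega$ one gets $\chi_1 f_1 + \chi_2 f_2 = 0$, where
$$
  \chi_1(\omega) = \cos \omega + \int_{-1}^1 R(1, s) e^{i \omega s} ds, \qquad
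  \chi_2(\omega) = \int_{-1}^1 N(s) e^{i \omega s} ds.
$$
The kernels are real and even in $s$, so $\chi_1$ and $\chi_2$ are real on the real axis. Integration by parts gives
$$
  \chi_1(\omega) = \cos \omega + O(|\omega|^{-1}), \quad
  \chi_2(\omega) = 2 \eta \frac{\sin \omega}{\omega} + O(\omega^{-2}), \quad \omega \to \pm \infty.
$$
Hence for each integer $n$ with large $|n|$ the interval $(\pi n + \pi / 4, \pi n + 3 \pi / 4)$ contains a zero of
$\chi_1$ and no zeros of $\chi_2$. Therefore it contains a zero of $f_2$.

Suppose that $f_2 \not\equiv 0$, and let $n(\lambda)$ be the number of its zeros in the disc $|\omega| \le \lambda$. We
have shown that $n(\lambda) \ge 2 \lambda / \pi - O(1)$. Jensen's formula and \eqref{Type} now yield
$$
  \frac{2 \lambda}{\pi} - O(\log \lambda) \le \int_1^\lambda \frac{n(s)}{s} \, ds \le
  \frac{2 \tau \lambda}{\pi} + O(\log \lambda), \quad \lambda \to \infty,
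$$
which is impossible for $\tau < 1$. Thus $f_2 \equiv 0$, and then $f_1 \equiv 0$. Differentiating at $\omega = 0$ one sees
that $\ell_1$ and $\ell_2$ vanish on polynomials, so $\ell_1 = \ell_2 = 0$.

\emph{Step 5: conclusion.} By Steps 3 and 4 the operator $\Lambda$ maps the Hilbert space $W^1(0, T)$ onto $\mathcal{Y}$.
Apply the implicit function theorem on the orthogonal complement of its kernel. For all $u$ close to $u_*$ in $L_2(0, T)$
one obtains $g \in W^1(0, T)$ such that $F(g, u) = F(g + c, u) = 0$, and $g \to g_*$ as $u \to u_*$. By
Lemma~\ref{Lm_Sidewise} the functions $g$ and $g + c$ are the traces of two solutions with input $u$ and output $g'$.
Their initial states tend to $(\varphi, 0)$ and $(\widehat{\varphi}, 0)$ in $X$ as $u \to u_*$. The inequality for the
energies follows from Lemma~\ref{Lm_Equilibria} and the continuity of $H$.
\end{proof}

\begin{remark}
For the inputs of Theorem~\ref{Th_Sharp}, no observer of any type can determine the energy of every solution from the
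record on $[0, T]$. The theorem concerns a neighbourhood of $u_*$ only, and it does not exclude universal inputs elsewhere
for $2 \le T < 4$.
\end{remark}

\subsection{Observation Under Output Feedback}

The second round trip was needed in Theorem~\ref{Th_Criteria} because the unknown state can cancel the irregularity of $u$
in the sum $y + u$. A feedback can prescribe this sum directly. Let $T > 2$ and $0 < \varepsilon < \min\{ 2, T - 2 \}$, and
let $v \in C[0, \varepsilon]$ be nowhere differentiable. Define the control law
\begin{equation} \label{Feedback}
  u(t) = \begin{cases}
    v(t) - y(t), & t \in (0, \varepsilon), \\
    u(t - 2) + v(t - 2), & t \in (2, 2 + \varepsilon), \\
    0, & \text{otherwise.}
  \end{cases}
\end{equation}
On $(0, \varepsilon)$ it prescribes the incoming wave $z_t + z_x = v$ at $x = 1$, and later it uses only past values of
the output. Hence the closed-loop system has a unique solution for every initial state in $X$, with $u, y \in L_2(0, T)$.

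\begin{theorem} \label{Th_Feedback}
Let $\beta > 0$. If $T > 2$, then different initial states of the closed-loop system \eqref{SG}--\eqref{SG_BC},
\eqref{Feedback} produce different outputs on $[0, T]$. If $T < 2$, then the record $(u, y)$ of any solution of
\eqref{SG}--\eqref{SG_BC} is also the record of solutions with arbitrarily large initial energy.
\end{theorem}

\begin{proof}
Let $T > 2$. By \eqref{Feedback}, two closed-loop solutions with the same output have the same input. If they are
different, they give an ambiguity of this input. Apply Lemma~\ref{Lm_Alternative} on $J = (0, \varepsilon)$ with $j = 0$.
It shows that $y + u$ or $u_+ - u$ belongs to $W^1$ on a subinterval. This is impossible, since both functions equal $v$.

Let $T < 2$, and let $g$ be the trace of the given solution. For $t \in (T, 2]$ extend $g$ by $g(T) + \sin n (t - T)$ and
$u$ by a constant $\lambda$. For the interval $[0, 2]$ the value of $F$ is a single number. By \eqref{Volterra} it depends
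continuously on $\lambda$ and equals $- \lambda (2 - T) / 2 + O(1)$ uniformly in $n$ and $\lambda$. Hence it vanishes for
some $\lambda = \lambda_n$, and the sequence $\lambda_n$ is bounded. Lemma~\ref{Lm_Sidewise} provides solutions on
$[0, 2]$ that have the given record on $[0, T]$. Their inputs are bounded in $L_2(0, 2)$, while their outputs are not.
Therefore their initial states are unbounded in $X$, and so are their initial energies.
\end{proof}

\section{Examples}
\label{Sec_Examples}

\subsection{A single burst}

Let $0 < \varepsilon < 2$ and $T \ge 4 + \varepsilon$. Let $u$ be continuous and nowhere differentiable on
$(2, 2 + \varepsilon)$, bounded, and zero elsewhere. Condition (A) holds on $J = (0, \varepsilon)$, so $u$ is strictly
universal for all $\beta > 0$. The amplitude and the duration of the burst can be arbitrarily small. By
Corollary~\ref{Cor_Stability}, for given $\beta$ and $H_{\max}$ a sufficiently long partial sum of the Fourier series of
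$u$ already determines, with a Lipschitz estimate, every state of energy at most $H_{\max}$.

\subsection{Brownian input}

Let $u$ be a path of the standard Brownian motion. Suppose that $T > 4$, and take $J = (0, \min\{ 2, T - 4 \})$. Up to
additive constants and constant factors, the three functions in (A) are Brownian motions on $J$, so they are almost surely
nowhere differentiable. Hence with probability one $u$ is strictly universal for all $\beta > 0$. On the other hand, every
open ball of $L_2(0, T)$ has positive Wiener measure. By Theorem~\ref{Th_Sharp}, for $T < 4$ and $\beta \ge \pi^2$ the
Brownian input fails to be universal with positive probability.

\section{Conclusions}

The recovery of the sine-Gordon state from the boundary velocity was studied without smallness assumptions. In the
original units, a generic smooth input determines every finite energy state in any time greater than $4/\sqrt{k}$. For
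$\beta \ge \pi^2 k$ this is false in any time less than $4/\sqrt{k}$, although for $\beta \le 1.73 k$ every input succeeds
in time $2/\sqrt{k}$. With output feedback the threshold is $2/\sqrt{k}$ for all $\beta > 0$. The results do not cover the
critical time $T = 4/\sqrt{k}$ or the exact threshold for generic inputs at intermediate values of $\beta / k$. They also
do not decide whether the zero input is universal for large $\beta / k$.

\end{document}
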